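# Physics-informed learning without mixing assumptions: Which physical laws make one trajectory enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric guarantees for learning a dynamical system from one trajectory usually assume that the trajectory mixes. Mixing, however, is a property of the unknown dynamics, and at noise level $\sigma$ it can take time $e^{c/\sigma^2}$. We determine which physical priors remove this cost. For an arbitrary class of smooth vector fields on the two- or three-dimensional torus, the learning time is subexponential exactly when no two of its members agree on a trapping region. For elliptic, homogeneous or underdetermined constant-coefficient laws in any dimension, it is polynomial if the solution space is finite-dimensional or divergence-free, and exponential otherwise. For incompressible and Hamiltonian priors we find the minimax learning time jointly in the accuracy, the noise level and the misalignment $\delta$, which costs a factor $e^{\Theta(\delta/\sigma^2)}$.

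## 1 Introduction

Physics-informed machine learning supplements data with a law that the unknown function is believed to satisfy (Karniadakis et al., 2021). Statistical theory explains the benefit of such a law by the reduced size of the hypothesis space (Doumèche et al., 2024; Doumèche, 2026). Scampicchio et al. (2025) carried this explanation over to data generated by a dynamical system. Besides the law, they postulate that the state has a density bounded above and below and that the trajectory mixes at a fixed speed. Both properties depend on the unknown dynamics, and their constants can be exponentially large in the inverse noise variance.

This paper asks when the physical law makes those postulates unnecessary. We observe one trajectory of

$$dX_t=f_\star(X_t)\,dt+\sigma\,dW_t \tag{1.1}$$

from an arbitrary initial state. We study the *learning time* $T^*(\varepsilon,\sigma)$, the shortest horizon on which every admissible $f_\star$ can be estimated to accuracy $\varepsilon$.

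The size of the hypothesis space does not determine this time. In the plane, rotating the output by a right angle turns divergence-free fields into curl-free ones. The two priors are therefore equivalent in any regression problem with exogenous inputs and isotropic noise. Yet at a fixed small accuracy, the first has learning time of order $\sigma^{-2}$ and the second $e^{\Theta(\sigma^{-2})}$.

> **Theorem (Informal).**
>
> 1. In dimension $d\le3$, a prior of any kind has subexponential learning time if and only if each admissible field is determined by its values on any one of its trapping regions.
> 2. For elliptic, homogeneous or underdetermined linear laws with constant coefficients, the learning time is polynomial if the solutions form a finite-dimensional space or are all divergence-free. Otherwise it is exponential.
> 3. If an incompressible or Hamiltonian law holds up to a residual $\delta$, then
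>
> $$T^*(\varepsilon,\sigma)\asymp e^{\Theta(\delta/\sigma^2)}\Big(\underbrace{\sigma^2\varepsilon^{-2-d/s}}_{\text{noise}}+\underbrace{\sigma^{-2}\varepsilon^{-(d-2)/s}}_{\text{exploration}}\Big),$$
>
> where $s$ is the Sobolev order. For $d=2$ the exploration term is $\sigma^{-2}\log^2(1/\varepsilon)$.

None of these statements assumes mixing, stationarity, reversibility or a density bound.

Sections 2 and 3 give the setting and the problem. Section 4 derives mixing from the physical residual and proves a general error bound. Section 5 contains the main results, including a version for discrete-time systems. Section 6 discusses earlier work and Section 7 concludes. Complete proofs are in the technical appendix.

## 2 Problem set-up

### 2.1 Input domain and trajectory distribution

The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. The process $W$ is a standard Brownian motion and $\sigma\in(0,1]$. For a drift $f$, we write $\phi^t$ for the flow of $\dot x=f(x)$ and $P_t$ for the semigroup of (1.1). The diffusion has a unique invariant probability $\mu=\mu_f$, with a positive $C^2$ density $\rho$. Expectation under drift $f$ from the initial state $x$ is $\mathbb E_{f,x}$.

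### 2.2 Spaces of functions

The norm $\|\cdot\|$ is that of $L^2(\mathbb T^d,dx)$, and $\|\cdot\|_\mu$ is that of $L^2(\mu)$. With $\langle k\rangle=(1+|k|^2)^{1/2}$ and Fourier coefficients $u_k$, put

$$\|u\|_{H^a}^2=\sum_{k\in\mathbb Z^d}\langle k\rangle^{2a}|u_k|^2 .$$

Let $\mathscr B$ be the unit ball of $H^s(\mathbb T^d;\mathbb R^d)$. We use the same smoothness requirement as Scampicchio et al. (2025).

**Assumption 1.** The Sobolev order is an integer $s\ge2d$.

This is in force throughout. It makes $\mathscr B$ compact in $C^2$, and in $C^4$ when $d\geq3$. We also fix a finite $p\ge2$ with $p>d/2$; for $d\le3$ one may take $p=2$. Unless stated otherwise, the positive constants $c,C,\varepsilon_0,\sigma_0$ depend only on $d,s,p$ and the physical law. They do not depend on $\varepsilon,\sigma,\delta$ or $T$.

## 3 Problem statement

**The learning problem.** A *prior* is any nonempty $L^2$-closed set $\mathscr F\subset\mathscr B$. It may be defined by nonlinear equations, variable coefficients or inequalities. Its learning time is

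$$T^*(\varepsilon,\sigma)=\inf\Big\{T:\ \text{some }\hat f=\hat f\big((X_t)_{t\le T}\big)\text{ has }\sup_{f\in\mathscr F,\ x\in\mathbb T^d}\mathbb E_{f,x}\|\hat f-f\|^2\le\varepsilon^2\Big\}.$$

The estimator may depend on $\mathscr F$, $\varepsilon$ and $\sigma$.

**Traps.** A *trap* of $f$ is a nonempty open set $U$ with $\phi^t(U)\subset U$ for all $t\ge0$ and $\phi^\tau(\overline U)\subset U$ for some $\tau>0$. We say that $\mathscr F$ has *unique continuation from traps* if

$$f,g\in\mathscr F\ \text{ and }\ f=g\text{ on a trap of }f\quad\Longrightarrow\quad f=g. \tag{UC}$$

There are two extreme ways to satisfy (UC). Members of $\mathscr F$ may be determined by their values on any open set, as for elliptic equations with analytic coefficients. Or they may have no trap except $\mathbb T^d$, as for volume-preserving flows.

**Linear laws and knowledge alignment.** A *linear law* is an operator $\mathscr D=D(\partial)$, where $D(z)$ is a matrix of real polynomials with $d$ columns. The prior with misalignment $\delta\in[0,1]$ is

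$$\mathscr F_\delta=\{f\in\mathscr B:\ \|\mathscr Df\|_{L^p}\le\delta\}.$$

For $p=2$ this is a sublevel set of the usual physics-informed regularizer $\|\mathscr Df\|^2$. The frequencies of exact solutions form the set

$$\Lambda=\{k\in\mathbb Z^d:\ \ker D(2\pi ik)\ne\{0\}\}.$$

The law is *incompressible* if all its periodic solutions are divergence-free. Equivalently, $k\cdot v=0$ for every $k\in\Lambda$ and $v\in\ker D(2\pi ik)$.

**Assumption 2.** The set $\Lambda$ is finite, or it is *conic*, meaning that $n\Lambda\subset\Lambda$ for all integers $n\ge1$.

Elliptic laws have finite $\Lambda$. Systems of homogeneous equations have conic $\Lambda$. Underdetermined systems have $\Lambda=\mathbb Z^d$.

**Contribution.** We characterize the priors with subexponential learning time, and the linear laws satisfying Assumption 2 with polynomial learning time. We then compute the learning time of incompressible laws and the cost of misalignment.

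## 4 Error bounds

### 4.1 The idea

In equilibrium, the diffusive and advective fluxes through a level surface of $\rho$ cancel. Since $\rho$ is constant on the surface, the advective flux is proportional to the integral of $\operatorname{div}f$ over the enclosed region. The divergence-free part of $f$ drops out, however strong or chaotic it is. The divergence alone thus controls how unevenly the trajectory samples the state space.

Fluctuations of time averages are governed by an $H^{-1}$ norm. As a result, a set of frequencies has two effective dimensions. Its cardinality measures the cost of noise. A sum of inverse squared distances measures the cost of exploration.

### 4.2 Result on mixing

**Theorem 4.1.** *There is $C_0=C_0(d,p)$ with the following property. Let $f\in\mathscr B$ satisfy $\|\operatorname{div}f\|_{L^p}\le\beta$, and put $A=\exp(C_0\beta/\sigma^2)$. Then:*

*(a) $A^{-1}\le\rho\le A$.*

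*(b) From every initial state, the law of $X_{\sigma^{-2}}$ is at most $CA^{d+3}\mu$.*

*(c) $\|P_tu\|_\mu\le e^{-2\pi^2\sigma^2t/A^2}\|u\|_\mu$ whenever $\int u\,d\mu=0$.*

*In particular, the mixing time is at most $CA^3\sigma^{-2}$.*

*Proof (sketch).* The flux balance gives an energy inequality for each truncation of $\log\rho$, and iteration over levels yields (a). The Nash and Poincaré inequalities then give (b) and (c). See Appendix A.

### 4.3 Result in expectation

Fix a linear law and $\delta$. The quadratic form

$$\|f\|_{H^s}^2+\delta^{-2}\|\mathscr Df\|^2$$

is block diagonal in the Fourier basis. For $\delta=0$, read it as $\|f\|_{H^s}^2$ restricted to $\ker\mathscr D$. Let $E_j$ be the span of its real eigenfunctions with eigenvalue at most $2\cdot4^j$. Let $\Lambda_j$ be the set of frequencies occurring in $E_j$, so that $\langle k\rangle\le2\cdot2^{j/s}$ on $\Lambda_j$. The two effective dimensions are

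$$N_j=\dim E_j,\qquad G_j=1+\sup_{l\in\mathbb Z^d}\sum_{k\in\Lambda_j}\langle k-l\rangle^{-2}.$$

Let $\beta$ bound $\|\operatorname{div}f\|_{L^p}$ on $\mathscr F_\delta$, and let $A$ be as in Theorem 4.1. With the constant $C_1\ge1$ from (B.2), set

$$L_j=4C_1A^{d+13}\sigma^{-2}G_j+4^j\sigma^2N_j .$$

The estimator is projected stochastic gradient descent on the squared loss. Start from $g=0$. For each $j=1,\dots,J$, repeat the following step $\lceil4A^2\rceil$ times. Discard the next $\sigma^{-2}$ units of time, let $I$ be the following interval of length $L_j$, and update

$$g\leftarrow g+\frac1{AL_j}\sum_e e\int_I e(X_t)\cdot\big(dX_t-g(X_t)\,dt\big), \tag{4.1}$$

where $e$ runs over an orthonormal basis of $E_j$. Call the output $\hat f_J$.

**Theorem 4.2.** *For every $f\in\mathscr F_\delta$ and every initial state $x$,*

$$\big(\mathbb E_{f,x}\|\hat f_J-f\|^2\big)^{1/2}\le12A^22^{-J}.$$

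*The length of trajectory used is at most*

$$CA^{d+15}\Big(\sigma^24^JN_J+\sigma^{-2}\sum_{j\le J}G_j\Big).$$

*Proof (sketch).* The sampling error of one step has second moment at most $CA^CG_j/(\sigma^2L_j)$ times the current squared error. The iteration therefore contracts until it reaches the noise floor of level $j$. See Appendix B.

Taking $\mathscr D=0$ and $\beta=C$ gives a bound valid for every prior and every $\varepsilon\le1$:

$$T^*(\varepsilon,\sigma)\le e^{C/\sigma^2}\varepsilon^{-2-d/s}. \tag{4.2}$$

## 5 Convergence rates

Throughout this section,

$$\Phi_1(\varepsilon)=\log\tfrac1\varepsilon,\qquad \Phi_2(\varepsilon)=\log^2\tfrac1\varepsilon,\qquad \Phi_n(\varepsilon)=\varepsilon^{-(n-2)/s}\quad(n\ge3),$$

and

$$\mathcal T(\varepsilon,\sigma)=\sigma^2\varepsilon^{-2-d/s}+\sigma^{-2}\Phi_d(\varepsilon).$$

### 5.1 Arbitrary priors

**Theorem 5.1.** *Let $d\in\{2,3\}$ and let $\mathscr F$ be any prior.*

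*(a) If (UC) fails, then $T^*(\varepsilon,\sigma)\ge e^{c/\sigma^2}$ for all $\varepsilon\le\varepsilon_0$ and $\sigma\le\sigma_0$.*

*(b) If (UC) holds, then $T^*(\varepsilon,\sigma)\le e^{o(\sigma^{-2})}$ as $\sigma\to0$, for every fixed $\varepsilon>0$.*

*Part (a) holds in every dimension. So does the conclusion of (b) if distinct members of $\mathscr F$ never agree on a nonempty open set.*

*Proof (sketch).* Leaving a trap takes exponential time, which gives (a). For (b), suppose that reaching $\{f\neq g\}$ requires a positive amount of control energy. A Sard-type theorem from weak KAM theory shows that some sublevel set of the minimal energy is a trap, contrary to (UC). Hence the noise reaches the disagreement set at subexponential cost, and least squares on a net succeeds. See Appendix D.

### 5.2 Linear laws

For linear laws satisfying Assumption 2, nothing lies between polynomial and exponential time.

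**Theorem 5.2.** *Let $d\geq2$, let Assumption 2 hold, and consider the prior $\mathscr F_0$.*

*(a) If $\Lambda$ is finite, least squares over $\mathscr F_0$ has risk at most $C\sigma^{-C}/T$ for all $T>0$.*

*(b) If the law is incompressible, then $T^*(\varepsilon,\sigma)\le C\,\mathcal T(\varepsilon,\sigma)$ for $\varepsilon\le\varepsilon_0$.*

*(c) In every other case, for $\varepsilon\le\varepsilon_0$ and $\sigma\le\sigma_0$,*

$$e^{c/\sigma^2}\le T^*(\varepsilon,\sigma)\le e^{C/\sigma^2}\varepsilon^{-2-d/s}.$$

*Proof (sketch).* In (a), solutions vanish to bounded order, so local fluctuations of the state identify them. Part (b) follows from Theorem 4.2 with $A=1$. In (c), a compressive plane wave creates a trap, and a second solution can be hidden outside it. See Appendix E.

### 5.3 Rates under exact alignment

Let $\kappa$ be the dimension of the Zariski closure of $\Lambda$ in $\mathbb C^d$. Let $m$ be the largest rank of a subgroup of $\mathbb Z^d$ contained in $\Lambda$. Put

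$$N(\lambda)=\sum_{\langle k\rangle\le\lambda}\dim\ker D(2\pi ik).$$

**Theorem 5.3.** *Consider $\mathscr F_0$ for an incompressible law with $\Lambda$ infinite and conic. Then $1\le m\le\kappa$, and for all $\sigma\in(0,1]$ and $\varepsilon\le\varepsilon_0$,*

$$c\Big(\frac{\sigma^2N(c\varepsilon^{-1/s})}{\varepsilon^2}+\frac{\Phi_m(\varepsilon)}{\sigma^2}\Big)\le T^*(\varepsilon,\sigma)\le C\Big(\frac{\sigma^2N(C\varepsilon^{-1/s})}{\varepsilon^2}+\frac{\Phi_\kappa(\varepsilon)}{\sigma^2}\Big).$$

*If $d\le3$, the upper bound holds with $\Phi_m$ in place of $\Phi_\kappa$.*

*Proof (sketch).* Lattice-point counts bound $G_j$. For the exploration lower bound, we hide solutions near subtori of codimension $m$ that the trajectory misses. See Appendix F.

For example, a general incompressible flow in three dimensions has exploration time $\sigma^{-2}\varepsilon^{-1/s}$. Adding the Taylor–Proudman law $\partial_3f=0$ of rapidly rotating fluids lowers it to $\sigma^{-2}\log^2(1/\varepsilon)$.

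### 5.4 Rates under misalignment

The next result covers $\mathscr D=\operatorname{div}$. In even dimension it also covers the Hamiltonian law $\mathscr Df=\operatorname{curl}(\mathsf Jf)$, where $\mathsf J$ is the symplectic matrix and curl denotes the antisymmetric part of the Jacobian.

**Theorem 5.4.** *Suppose that $\Lambda=\mathbb Z^d$ and that $\|\operatorname{div}f\|_{L^p}\le C\|\mathscr Df\|_{L^p}$ for all $f\in H^s$. For the prior $\mathscr F_\delta$, uniformly in $\delta\in[0,1]$, $\sigma\in(0,1]$ and $\varepsilon\le\varepsilon_0$,*

$$c\,e^{c\delta/\sigma^2}\,\mathcal T(\varepsilon,\sigma)\le T^*(\varepsilon,\sigma)\le C\,e^{C\delta/\sigma^2}\,\mathcal T(\varepsilon,\sigma).$$

*For $\mathscr D=\operatorname{div}$, the exponential cost persists when the error is measured on a fresh stationary trajectory. Namely, if $\delta\ge C\sigma^2$ and $T\le e^{c\delta/\sigma^2}$, every estimator has $\mathbb E\|\hat f-f\|^2_{\mu_f}\ge c$ for some $f\in\mathscr F_\delta$ with $X_0\sim\mu_f$.*

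*Proof (sketch).* The upper bound is Theorem 4.2. For the lower bound, we spend the residual on a potential with a plateau of height proportional to $\delta$, and hide exact solutions on the plateau. See Appendix F.

### 5.5 Discrete time

Consider the autoregression

$$X_{t+1}=X_t+f_\star(X_t)+\sigma W_t\quad\text{in }\mathbb R^d, \tag{5.1}$$

with $f_\star$ periodic and $W_t$ independent standard Gaussian vectors. Conservation of volume is now a nonlinear law.

**Theorem 5.5.** *In model (5.1), let $\mathscr F$ consist of all $f\in\mathscr B$ such that $x\mapsto x+f(x)$ preserves Lebesgue measure on $\mathbb T^d$. Uniformly in $\sigma\in(0,1]$ and $\varepsilon\le\varepsilon_0$,*

$$T^*(\varepsilon,\sigma)\asymp\mathcal T(\varepsilon,\sigma)+\varepsilon^{-d/s}.$$

*Proof (sketch).* Composition with a volume-preserving map is an isometry of $L^2$, so the energy estimates involve only the Gaussian step. Local twist maps give the lower bound. See Appendix G.

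## 6 Related work and discussion

**Theory of physics-informed learning.** For independent data, kernel rates appear in Doumèche et al. (2024) and Brogat-Motte et al. (2026). Doumèche (2026) obtains minimax rates under imperfect elliptic and hyperbolic laws. The closest work is Scampicchio et al. (2025), from which we take the question and the notion of knowledge alignment. Their $1/T$ rate uses finite dimensionality of the kernel of an elliptic operator. This holds on the torus. It fails on domains without boundary conditions, where Doumèche (2026) finds the Sobolev rate in dimension $d-1$. Theorem 5.2(a) gives the $1/T$ rate on the torus with no mixing assumption.

**Learning from one trajectory.** The nonparametric bounds of Ziemann et al. (2022), Ziemann and Tu (2022) and Kachaiev et al. (2026) take stability or mixing constants as inputs. Simchowitz et al. (2018) and Musavi et al. (2024) avoid mixing for linear and analytic parametric models. Theorem 5.2(a) uses their small-ball idea and is included to complete the classification. Drift estimation has been studied with fixed noise and $T\to\infty$ (Dalalyan and Reiß, 2007; Nickl and Ray, 2020), and with fixed $T$ and $\sigma\to0$ (Kutoyants, 1994). Neither limit displays the dichotomy found here.

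| Work | Data | Assumed about the inputs | Role of the physical law |
|---|---|---|---|
| Doumèche (2026) | independent | density bound | sets the minimax rate |
| Ziemann and Tu (2022) | trajectory | mixing, hypercontractivity | none |
| Kachaiev et al. (2026) | trajectory | uniform ergodicity | none |
| Scampicchio et al. (2025) | trajectory | density bounds, mixing | shrinks the class |
| This paper | trajectory | nothing beyond the model | decides whether learning takes exponential time |

**Origins of the tools.** The link between small noise and attractors goes back to Freidlin and Wentzell (2012) and Ruelle (1981), and trapping regions are from Conley (1978). Theorem 5.1(b) rests on Fathi et al. (2009). Estimates uniform in a divergence-free drift appear in Constantin et al. (2008) and Berestycki et al. (2010). Theorem 4.1 applies that principle to $\log\rho$ for a compressible drift, using the methods of Stampacchia (1965), Nash (1958), and Holley and Stroock (1987). The $H^{-1}$ variance bound is of Kipnis–Varadhan type (Komorowski et al., 2012). Estimating residuals on growing subspaces follows the multilevel method of Krieg (2019).

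**Two roles of physical knowledge.** The Helmholtz law $\Delta f+16\pi^2f=0$ admits double-well systems that mix exponentially slowly. There the estimator uses the law to extrapolate from one well. Incompressibility acts on the data: it forces the trajectory to explore, and knowing the law certifies that it does. Theorem 5.3 combines the two effects.

**On the burn-in and the required alignment.** For $d\ge3$ and $\delta\lesssim\sigma^2$, Theorem 5.4 shows that the independent-data rate $(\sigma^2/T)^{2s/(2s+d)}$ sets in at $T\asymp\sigma^{-2-2(d-2)/(s+1)}$, with no deflation of the sample size afterwards. As $\sigma\to0$, the learning time stays polynomial exactly when $\delta=O(\sigma^2\log(1/\sigma))$. Alignment must therefore be measured against the noise variance.

**Limitations.** We treat the torus and nondegenerate Gaussian noise, and we do not match the constants in the exponents. For $d\ge4$, the equivalence in Theorem 5.1 is left open, and the exploration terms in Theorem 5.3 may differ when $m<\kappa$. Assumption 2 cannot simply be dropped. The fields $(a\sin2\pi x_1+b\cos2\pi x_1,\,0,\,u(x_2))$ solve a linear law that is neither finite-dimensional nor incompressible. The system decouples into two parts covered by Theorem 5.2(a) and (b), so its learning time is polynomial.

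## 7 Conclusions

A law imposed on a dynamical system constrains the distribution of the data as well as the hypothesis space. At small noise, this can make an exponential difference between priors of the same size. In two and three dimensions, unique continuation from traps is exactly what a prior must provide to avoid the exponential cost. For incompressible and Hamiltonian priors, the physical residual determines the worst-case price of dependence, so a separate mixing assumption is unnecessary.

# Technical appendix

Appendices A and B prove the bounds of Section 4. Appendix C collects the tools for lower bounds. Appendices D and E prove the two classifications. Appendix F proves the rates in continuous time, and Appendix G treats discrete time.

## A Proof of Theorem 4.1

**Density.** If $\beta=0$ then $\rho=1$, so assume $\beta>0$. Stationarity gives

$$\tfrac{\sigma^2}2\int\nabla\rho\cdot\nabla\varphi=\int\rho\,f\cdot\nabla\varphi$$

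for every Lipschitz $\varphi$. Put $w=\log\rho$ and fix a level $\ell$. Consider the two pairs

$$(\varphi,u)=\big((e^{-\ell}-e^{-w})_+,\,(w-\ell)_+\big),\qquad(\varphi,u)=\big((e^{-w}-e^{-\ell})_+,\,(\ell-w)_+\big).$$

In both cases $\rho\nabla\varphi=\nabla u$, and $\nabla\rho\cdot\nabla\varphi$ equals $|\nabla u|^2$ and $-|\nabla u|^2$ respectively. With $p'=p/(p-1)$, integration by parts yields

$$\tfrac{\sigma^2}2\|\nabla u\|^2=\Big|\int u\operatorname{div}f\Big|\le\beta\|u\|_{L^{p'}}. \tag{A.1}$$

Since $p>d/2$, we can choose $q$ with $2p'<q<2d/(d-2)$, the upper limit being infinite for $d=2$. Let $\ell_0$ be a Lebesgue median of $w$, and let $a(\ell)=|\{w>\ell\}|$. For $\ell\ge\ell_0$, the function $u=(w-\ell)_+$ vanishes on at least half of the torus. The Sobolev–Poincaré inequality, (A.1) and Hölder's inequality give

$$\|u\|_{L^q}^2\le C\|\nabla u\|^2\le C\beta\sigma^{-2}\|u\|_{L^q}\,a(\ell)^{1/p'-1/q}.$$

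Thus, for $\ell'>\ell\geq\ell_0$ and $\gamma=q/p'-1>1$,

$$a(\ell')\le\Big(\frac{C\beta}{\sigma^2(\ell'-\ell)}\Big)^qa(\ell)^\gamma .$$

Take $\ell_n=\ell_0+M\beta\sigma^{-2}(1-2^{-n})$. For $M=M(d,p)$ large, induction gives $a(\ell_n)\le2^{-nq/(\gamma-1)}$. Hence $w\le\ell_0+M\beta/\sigma^2$. The second pair gives $w\ge\ell_0-M\beta/\sigma^2$ in the same way. As $\rho$ takes the value $1$, part (a) holds with $C_0=2M$.

**Relaxation.** By (a) and the Poincaré inequality on the torus,

$$\operatorname{Var}_\mu(u)\le\frac{A^2}{4\pi^2}\|\nabla u\|_\mu^2 . \tag{A.2}$$

Invariance of $\mu$ gives $\frac d{dt}\|P_tu\|_\mu^2=-\sigma^2\|\nabla P_tu\|_\mu^2$. Together these prove (c).

**Smoothing.** Splitting the Fourier series at $|k|=R\ge1$ gives $\|u\|^2\le R^{-2}\|\nabla u\|^2+(3R)^d\|u\|_{L^1}^2$. By (a),

$$\|u\|_\mu^2\le A^2R^{-2}\|\nabla u\|_\mu^2+A^3(3R)^d\|u\|_{L^1(\mu)}^2 .$$

Let $\|u\|_{L^1(\mu)}\le1$ and $y(t)=\|P_tu\|_\mu^2$. While $y\ge2\cdot3^dA^3$, choose $R$ with $A^3(3R)^d=y/2$. Since $P_t$ contracts $L^1(\mu)$, we obtain

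$$y'\le-c\sigma^2A^{-2-6/d}y^{1+2/d}.$$

Therefore $y(\sigma^{-2}/2)\le CA^{d+3}$.

The $L^2(\mu)$-adjoint of $P_t$ is the semigroup with drift $-f+\sigma^2\nabla\log\rho$. It has the same invariant measure and energy identity, so it satisfies the same bound. By duality and composition, $\|P_{\sigma^{-2}}\|_{L^1(\mu)\to L^\infty}\le CA^{d+3}$. Since $P_t$ preserves continuity, this proves (b) at every initial state.

By (b) and (c), the mixing time is at most $C\sigma^{-2}A^2(1+\log A)\le C\sigma^{-2}A^3$. ∎

## B Proof of Theorem 4.2

**Lemma B.1.** *For $u\in C^1(\mathbb T^d)$, $L\ge\sigma^{-2}$ and $X_0\sim\mu$,*

$$\mathbb E\Big|\frac1L\int_0^Lu(X_t)\,dt-\int u\,d\mu\Big|^2\le\frac{CA^4}{\sigma^2L}\|\rho u\|_{H^{-1}}^2 .$$

*Proof.* Let $v\in C^2$ solve $-(\frac{\sigma^2}2\Delta+f\cdot\nabla)v=u-\int u\,d\mu$, normalized by $\int v\,dx=0$. Then

$$\tfrac{\sigma^2}2\|\nabla v\|_\mu^2=\int\rho uv\,dx-\int\rho u\,dx\int v\,d\mu\le2A\|\rho u\|_{H^{-1}}\|\nabla v\|_\mu .$$

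Here we used $\|v\|_{H^1}\le\|\nabla v\|\le A^{1/2}\|\nabla v\|_\mu$ and $|\int v\,d\mu|\le A^{1/2}\|v\|$. So $\|\nabla v\|_\mu\le4A\sigma^{-2}\|\rho u\|_{H^{-1}}$.

By Itô's formula,

$$\int_0^Lu(X_t)\,dt-L\int u\,d\mu=v(X_0)-v(X_L)+\sigma\int_0^L\nabla v(X_t)\cdot dW_t .$$

By (A.2) and $\sigma^2L\ge1$, the second moment of the right side is at most $CA^2\sigma^2L\|\nabla v\|_\mu^2$. The claim follows. ∎

**One step.** Let $\Pi$ be the $L^2(dx)$-projection onto $E_j$. The quadratic form defining $E_j$ is at most $2$ on $\mathscr F_\delta$, so $\|f-\Pi f\|\le2^{-j}$. The current iterate $g$ lies in $E_j$. Put $r=f-g$. The update (4.1) replaces $\Pi r$ by

$$\Pi r-A^{-1}\big(\Pi(\rho r)+\xi+\zeta\big), \tag{B.1}$$

where $\xi,\zeta\in E_j$ have coordinates

$$\xi_e=\frac1{L_j}\int_I(e\cdot r)(X_t)\,dt-\int e\cdot r\,d\mu,\qquad \zeta_e=\frac\sigma{L_j}\int_Ie(X_t)\cdot dW_t .$$

Since $E_j$ is translation invariant, $\sum_e|e(x)|^2=N_j$ for every $x$. Hence $\mathbb E\|\zeta\|^2=\sigma^2N_j/L_j\le4^{-j}$.

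The sum $\sum_e\|e\cdot\rho r\|_{H^{-1}}^2$ is a squared Hilbert–Schmidt norm. We may therefore compute it in a complex orthonormal basis of plane waves $ve^{2\pi ik\cdot x}$. Bessel's inequality at each frequency gives

$$\sum_e\|e\cdot\rho r\|_{H^{-1}}^2\le\sum_{l\in\mathbb Z^d}|(\rho r)_l|^2\sum_{k\in\Lambda_j}\langle k+l\rangle^{-2}\le A^2G_j\|r\|^2 .$$

Condition on the past before the discarded interval. Then $r$ is fixed. By Theorem 4.1(b), the law of the path on $I$ is at most $CA^{d+3}$ times the stationary law. Lemma B.1 now gives

$$\mathbb E\|\xi\|^2\le\frac{C_1A^{d+9}G_j}{\sigma^2L_j}\,\mathbb E\|r\|^2\le\frac{\mathbb E\|r\|^2}{4A^4}. \tag{B.2}$$

**Iteration.** On $E_j$, the self-adjoint operator $u\mapsto u-A^{-1}\Pi(\rho u)$ has norm at most $1-A^{-2}$. Also $A^{-1}\|\rho(r-\Pi r)\|\le2^{-j}$. Let $z=(\mathbb E\|\Pi r\|^2)^{1/2}$. By (B.1), (B.2) and Minkowski's inequality, one step replaces $z$ by at most

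$$\Big(1-\frac1{2A^2}\Big)z+\frac52\,2^{-j}.$$

Let $\eta_j$ be the root mean squared error after level $j$, so that $\eta_0\le1$. After $\lceil4A^2\rceil$ steps we have $z\le e^{-2}\eta_{j-1}+5A^22^{-j}$. Hence

$$\eta_j\le\eta_{j-1}/4+6A^22^{-j},$$

and $\eta_j\le12A^22^{-j}$ by induction. The time used is $\lceil4A^2\rceil\sum_{j\le J}(\sigma^{-2}+L_j)$, which satisfies the stated bound. ∎

## C Tools for the lower bounds

The first lemma is a form of Assouad's method. Random initial states are allowed in it, because the worst case over initial states dominates any average.

**Lemma C.1.** *Let $g_1,\dots,g_M$ be orthogonal and nonzero. Suppose $f_\omega=f_0+\sum_i\omega_ig_i\in\mathscr F$ for all $\omega\in\{0,1\}^M$. Let $\mathbb P_\omega$ be the law of the trajectory on $[0,T]$ under $f_\omega$, started from a common distribution $\nu$. Suppose that, whenever $\omega_i=0$, one of the following holds:*

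*(i) $\mathbb P_\omega\big(g_i(X_t)=0\text{ for all }t\le T\big)\ge a$;*

*(ii) $a\leq1/2$, $\nu$ is invariant for $f_\omega$, and $T\|g_i\|_\nu^2\le\sigma^2$.*

*Then every estimator has $\max_\omega\mathbb E_\omega\|\hat f-f_\omega\|^2\ge\frac a4\sum_i\|g_i\|^2$. The same holds with any fixed Hilbert norm in place of $\|\cdot\|$.*

*Proof.* Let $\omega'$ be $\omega$ with $\omega_i$ switched to $1$. In case (i), the two solutions driven by the same noise coincide on the stated event. In case (ii), Girsanov's formula gives $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})=T\|g_i\|_\nu^2/(2\sigma^2)\le1/2$, and Pinsker's inequality applies. In both cases $\int\min(d\mathbb P_\omega,d\mathbb P_{\omega'})\ge a$.

Put $\theta_i=\langle\hat f-f_0,g_i\rangle/\|g_i\|^2$. Then $\|\hat f-f_\omega\|^2\ge\sum_i\|g_i\|^2(\theta_i-\omega_i)^2$. Since $\theta^2+(1-\theta)^2\ge1/2$, we have $\mathbb E_\omega\theta_i^2+\mathbb E_{\omega'}(1-\theta_i)^2\ge a/2$. Averaging over $\omega$ proves the claim. ∎

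**Lemma C.2.** *Let $U$ be a trap of $f$ and let $K\subset U$ be compact. From any point of $K$, the probability of leaving $U$ by time $T$ is at most $C(1+T)e^{-c/\sigma^2}$, with constants depending on $f,U,K$.*

*Proof.* Enlarge $K$ within $U$ so that it contains the closed $\eta$-neighborhood of $\phi^\tau(\overline U)$ for some $\eta>0$. The set $\bigcup_{0\le t\le\tau}\phi^t(K)$ is a compact subset of $U$. Decrease $\eta$ so that its closed $\eta$-neighborhood lies in $U$.

Suppose $X_0\in K$ and $\sigma\sup_{t\le\tau}|W_t|\le\eta e^{-\tau\operatorname{Lip}f}$. By Grönwall's inequality, $|X_t-\phi^t(X_0)|\le\eta$ on $[0,\tau]$. So the path stays in $U$ and $X_\tau\in K$. The condition on $W$ fails with probability at most $Ce^{-c/\sigma^2}$. A union bound over consecutive intervals finishes the proof. ∎

**Lemma C.3.** *Let $\Gamma$ be a $d\times m$ integer matrix of rank $m$, with $\Gamma n\in\Lambda$ for all vectors $n$ of positive integers. Let $\pi:\mathbb T^d\to\mathbb T^m$ be the map $x\mapsto\Gamma^\top x$. There is a nonzero $Q\in\mathbb R[z_1,\dots,z_m]^d$ such that*

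$$\mathscr D\big[(Q(\partial)\psi)\circ\pi\big]=0\quad\text{for all }\psi\in C^\infty(\mathbb T^m).$$

*Proof.* All $d\times d$ minors of $D(\Gamma z)$ vanish at the points $z=2\pi in$, and hence identically. So $D(\Gamma z)$ has a nonzero kernel vector over $\mathbb R(z)$. Clear denominators and apply the chain rule. ∎

The map $\pi$ sends Lebesgue measure to Lebesgue measure. We also use that a nonzero constant-coefficient operator annihilates no nonzero compactly supported function on $\mathbb R^m$, as the Fourier transform shows.

## D Proof of Theorem 5.1

For (a), let $f\ne g$ agree on a trap of $f$, and start the trajectory in that trap. Lemma C.2 and Lemma C.1(i), with $M=1$, give risk at least $\|f-g\|^2/8$ for $T\le e^{c/\sigma^2}$ and small $\sigma$.

We prove (b) in three steps.

**Step 1: reaching the disagreement set requires arbitrarily little energy.** Fix distinct $f,g\in\mathscr F$ and $x\in\mathbb T^d$, and let $O=\{f\ne g\}$. Define

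$$S_t(y,z)=\inf\Big\{\tfrac12\int_0^t|\dot\gamma-f(\gamma)|^2:\ \gamma_0=y,\ \gamma_t=z\Big\},\qquad V=\inf_{t>0}S_t,\qquad\mathfrak h=\liminf_{t\to\infty}S_t .$$

We claim that $\inf_{y\in O}V(x,y)=0$.

The Hamiltonian of this action is $H(y,\xi)=|\xi|^2/2+\xi\cdot f(y)$. Its critical value is zero, because constants solve $H(y,\nabla u)=0$. Thus $\mathfrak h$ is its Peierls barrier and $\mathcal A=\{y:\mathfrak h(y,y)=0\}$ is its projected Aubry set. We use the following result.

> **Fathi et al. (2009, Theorem 1.1).** Let $H$ be a Tonelli Hamiltonian on a closed manifold, of class $C^2$ in dimension at most two, or of class $C^{3,1}$ in dimension three. Then $\mathcal A$ has zero one-dimensional Hausdorff measure for the semidistance $\mathfrak h(y,z)+\mathfrak h(z,y)$.

Assumption 1 supplies this regularity.

Put $u=V(x,\cdot)$. Concatenating paths gives $u(z)-u(y)\le V(y,z)\le\mathfrak h(y,z)$. Unit-speed segments give $V(y,z)\le C\operatorname{dist}(y,z)$, and orbits of $f$ have zero action. Hence $u$ is continuous and nonincreasing along orbits, and $u(x)=0$. Since $\mathfrak h\ge0$, the function $u$ is $1$-Lipschitz for the semidistance. Therefore $u(\mathcal A)$ is Lebesgue null.

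Every $\omega$-limit point $z$ of an orbit belongs to $\mathcal A$. Indeed, join $z$ to the orbit by a short segment, follow the orbit until a much later close return, and rejoin $z$ by another short segment.

Suppose $\inf_Ou>0$. Choose $\ell\in(0,\inf_Ou)\setminus u(\mathcal A)$ and let $U=\{u<\ell\}$. This set is open, nonempty, forward invariant and disjoint from $O$. If $y\in\overline U$, an $\omega$-limit point $z$ of $y$ satisfies $u(z)\le\ell$ and $u(z)\ne\ell$. So the orbit of $y$ enters $U$. The increasing open sets $\phi^{-t}(U)$ thus cover $\overline U$, and by compactness one of them contains it. Hence $U$ is a trap on which $f=g$, contradicting (UC). This proves the claim.

If distinct members of $\mathscr F$ never agree on an open set, then $O$ is dense and the claim holds in every dimension. The remaining steps do not use $d\le3$.

**Step 2: uniform excitation.** Fix $\varepsilon,\eta>0$. Constants in the rest of this proof may depend on them. The set

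$$\mathcal K=\{(f,g,x)\in\mathscr F^2\times\mathbb T^d:\ \|f-g\|\ge\varepsilon/2\}$$

is compact in the uniform topology. For each triple, Step 1 gives a time $\tau$ and a control $v$ with $\frac12\int_0^\tau|v|^2<\eta$ such that the solution of $\dot\gamma=f(\gamma)+v$ from $x$ ends in $O$. In particular, $\int_0^\tau|f-g|^2(\gamma_t)\,dt>0$.

By Grönwall's inequality, this integral remains bounded below when the triple varies in a small neighborhood and the forcing $\int_0^tv$ is perturbed uniformly by at most some $b>0$. By the Cameron–Martin formula and Jensen's inequality, for small $\sigma$,

$$\mathbb P\Big(\sup_{t\le\tau}\Big|\sigma W_t-\int_0^tv\Big|\le b\Big)\ge e^{-\eta/\sigma^2}\,\mathbb P\Big(\sup_{t\le\tau}|\sigma W_t|\le b\Big)\ge\tfrac12e^{-\eta/\sigma^2}.$$

Take a finite subcover of $\mathcal K$ and let $\tau$ be the largest of the corresponding times. For small $\sigma$,

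$$\mathbb E_{f,x}\int_0^\tau|f-g|^2(X_t)\,dt\ge\alpha:=e^{-2\eta/\sigma^2}\qquad\text{for all }(f,g,x)\in\mathcal K. \tag{D.1}$$

**Step 3: least squares.** Let $\mathcal N\subset\mathscr F$ be a net of radius $(\alpha/(16\tau))^{1/2}$ in the uniform norm. The fields are uniformly bounded and Lipschitz, so we may take $\log|\mathcal N|\le C\alpha^{-d/2}$. For $T=n\tau$, let $\hat f$ minimize over $\mathcal N$ the empirical risk

$$\mathcal R(g)=\int_0^T|g(X_t)|^2dt-2\int_0^Tg(X_t)\cdot dX_t . \tag{D.2}$$

Under drift $f$ we have $\mathcal R(g)-\mathcal R(f)=Z_g-2M_g$, where

$$Z_g=\int_0^T|g-f|^2(X_t)\,dt,\qquad M_g=\sigma\int_0^T(g-f)(X_t)\cdot dW_t .$$

The exponential martingale inequality gives $\mathbb P(2|M_g|>Z_g/2+y)\le2e^{-y/(4\sigma^2)}$. Take $y=n\alpha/16$. If $\|g-f\|\ge\varepsilon/2$, then (D.1), the Markov property and Azuma's inequality give $\mathbb P(Z_g<n\alpha/2)\le e^{-cn\alpha^2}$.

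Outside an event of probability $3|\mathcal N|e^{-cn\alpha^2}$, every such $g\in\mathcal N$ has $\mathcal R(g)-\mathcal R(f)\ge6n\alpha/32$. On the same event, the net point uniformly closest to $f$ has $\mathcal R(g)-\mathcal R(f)\le5n\alpha/32$. Hence

$$\mathbb E\|\hat f-f\|^2\le\varepsilon^2/4+12|\mathcal N|e^{-cn\alpha^2}.$$

For small $\sigma$, the choice $n=\lceil\alpha^{-d/2-3}\rceil$ makes this at most $\varepsilon^2$. Thus $\limsup_{\sigma\to0}\sigma^2\log T^*\le(d+6)\eta$, and $\eta$ was arbitrary. ∎

## E Proof of Theorem 5.2

**Part (a).** The solution space $E$ is a finite-dimensional, translation-invariant space of trigonometric polynomials. For some $n$, the Taylor polynomial of degree $n$ at a point determines an element of $E$. Let $Z$ be a standard Gaussian vector. Taylor's formula, equivalence of norms on polynomials and translation invariance give $r_0\in(0,1]$ such that

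$$\mathbb E|g(x+rZ)|\ge cr^n\|g\|\qquad(g\in E,\ x\in\mathbb T^d,\ r\le r_0).$$

Put $t_0=r_0^2\sigma^2$. On $[0,t_0]$, the density of the driftless law with respect to the law under $f$ has second moment at most $\exp(\|f\|_\infty^2t_0/\sigma^2)\le C$. Cauchy–Schwarz therefore gives

$$\mathbb E_{f,x}|g(X_{t_0})|^2\ge\alpha\|g\|^2,\qquad\alpha=c\sigma^{4n}.$$

Let $(e_i)$ be an orthonormal basis of $E$, and let $\mathsf M_t$ be the matrix with entries $(e_i\cdot e_j)(X_t)$. For $t\geq t_0$, its conditional expectation given the path up to $t-t_0$ is at least $\alpha I$. The deviations from these conditional expectations are bounded, and they are uncorrelated at lags above $t_0$. By Chebyshev's inequality, for $T\ge2$,

$$\int_0^T\mathsf M_t\,dt\succeq\frac{\alpha T}4I\quad\text{with probability at least }1-\frac C{\alpha^2T}.$$

Let $\hat f$ minimize (D.2) over $\mathscr F_0$, and put $Y_i=\sigma\int_0^Te_i(X_t)\cdot dW_t$. On the event above, $\mathcal R(\hat f)\le\mathcal R(f)$ implies $\|\hat f-f\|\le8|Y|/(\alpha T)$. We have $\mathbb E|Y|^2=\sigma^2T\dim E$, and always $\|\hat f-f\|\le2$. So the risk is at most $C/(\alpha^2T)$. This bound is trivial for $T<2$.

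**Part (b).** This is (F.2) below with $A=1$.

**Part (c).** Here $\Lambda$ is conic, and there are $k\in\Lambda$ and $v\in\ker D(2\pi ik)$ with $k\cdot v\ne0$. Scale $v$ so that $k\cdot v=ib$ with $b>0$ small, and put $f=\operatorname{Re}(ve^{2\pi ik\cdot x})$. Then $\mathscr Df=0$ and $\|f\|_{H^s}\le1/2$.

Along the flow, $y=k\cdot x$ satisfies $\dot y=-b\sin2\pi y$. So $U=\{x:\operatorname{dist}(k\cdot x,\mathbb Z)<1/4\}$ is a trap. Apply Lemma C.3 with $\Gamma=k$ and a small nonzero $\psi$ supported in $(1/4,3/4)$. This gives a nonzero solution $g$ that vanishes on $U$, with $f+g\in\mathscr F_0$. Thus (UC) fails. Theorem 5.1(a) and (4.2) give the two bounds. ∎

## F Proofs of Theorems 5.3 and 5.4

### F.1 Upper bounds

Suppose that all $\Lambda_j$ lie in a set with at most $CR^a$ points in every ball of radius $R\ge1$. Summing over dyadic shells gives

$$G_j\le C\sum_{n\ge0}4^{-n}\min(2^n,2^{j/s})^a,\qquad\text{hence}\qquad\sum_{j\le J}G_j\le C\begin{cases}J,&a<2,\\ J^2,&a=2,\\ 2^{J(a-2)/s},&a>2.\end{cases} \tag{F.1}$$

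In Theorem 4.2, choose the least $J$ with $12A^22^{-J}\le\varepsilon$. The choice $a=d$ and the bound $N_J\le C2^{Jd/s}$ are always available. They give

$$T^*(\varepsilon,\sigma)\le CA^C\,\mathcal T(\varepsilon,\sigma). \tag{F.2}$$

With $\beta=C\delta$, this is the upper bound in Theorem 5.4.

In Theorem 5.3 we have $A=1$, $\Lambda_j\subset\Lambda$ and $N_J\le N(C\varepsilon^{-1/s})$. Let $Z$ be the Zariski closure of $\Lambda$. The $d\times d$ minors of $D(2\pi iz)$ vanish on $Z$, so $Z\cap\mathbb Z^d=\Lambda$. Since $\Lambda$ is conic, $Z$ contains the complex line through each point of $\Lambda$ and is a cone. This gives $1\le m\le\kappa$.

A fixed algebraic set of dimension $\kappa$ has at most $CR^\kappa$ lattice points in any ball of radius $R\ge1$. This follows by slicing with coordinate hyperplanes and using Bézout's inequality. So (F.1) applies with $a=\kappa$, which proves the general upper bound.

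Now let $d\le3$. If $\kappa=d$ then $\Lambda=\mathbb Z^d$ and $m=\kappa$. The only case with $m<\kappa$ is therefore $m=1$, $\kappa=2$. In that case no irreducible component of $Z$ is a plane. Such a plane would pass through the origin and contain two independent vectors of $\Lambda$, and hence the rank-two lattice they generate.

Pila (1995) proved that an irreducible affine variety of dimension $n$ and degree $r$ has at most $CR^{n-1+1/r+\eta}$ integer points of height at most $R$. The constant depends only on $r$, $\eta>0$ and the ambient dimension, so the bound is uniform under translations. All two-dimensional components of $Z$ have degree at least two. We may thus take $a=7/4$ in (F.1), which gives $\Phi_1$.

### F.2 Lower bounds

**The noise term in Theorem 5.3.** Put $\lambda=(4\varepsilon)^{-1/s}$ and $N=N(\lambda)$. Let $e_1,\dots,e_N$ be a real orthonormal basis of the solutions with frequencies $\langle k\rangle\le\lambda$. Take $f_0=0$ and $g_i=4\varepsilon N^{-1/2}e_i$. Every $f_\omega$ lies in $\mathscr F_0$ and preserves Lebesgue measure. Lemma C.1(ii) gives risk at least $2\varepsilon^2$ for $T\le\sigma^2N/(16\varepsilon^2)$.

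**A common construction.** For Theorem 5.3, let $\delta=0$ and let the columns of $\Gamma$ generate a rank-$m$ lattice in $\Lambda$. For Theorem 5.4, let $m=d$ and $\Gamma=I$. Take $\pi$ and $Q$ from Lemma C.3.

Let $\mathcal C=[0,1/4]^m$. Choose a smooth $\chi:\mathbb T^m\to[0,1]$ that equals $1$ on $\mathcal C$ and vanishes on a set of measure at least $1/2$. Put

$$f_0=-c_0\delta\,\nabla(\chi\circ\pi),$$

with $c_0$ small enough that $\|f_0\|_{H^s}\le1/2$ and $\|\mathscr Df_0\|_{L^p}\le\delta$. The diffusion with this drift is reversible, with invariant measure $\mu\propto\exp(-2c_0\delta\,\chi\circ\pi/\sigma^2)\,dx$. On $\pi^{-1}(\mathcal C)$ the drift vanishes and the density takes its minimum value

$$\rho_0\le\min\big(1,\ 2e^{-2c_0\delta/\sigma^2}\big).$$

Fix a nonzero smooth $\psi$ supported in the open unit ball of $\mathbb R^m$. Let $\psi_h=h^{\deg Q}Q(\partial/h)\psi$. As $h\to0$, this converges smoothly to the top-degree part of $Q(\partial)$ applied to $\psi$, which is nonzero. For a ball $B(z,2h)\subset\mathcal C$, define

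$$b_z(x)=\psi_h\big((\pi(x)-z)/h\big).$$

By Lemma C.3, $\mathscr Db_z=0$, and so $\operatorname{div}b_z=0$. For small $h$,

$$\|b_z\|^2\asymp h^m,\qquad\|b_z\|_{H^s}^2\le Ch^{m-2s}.$$

Adding such fields to $f_0$ leaves $\mu$ invariant, because its density is constant on their supports. All trajectories below start from $\mu$.

**Many perturbations.** Choose $M\asymp h^{-m}$ disjoint balls $B(z_i,2h)\subset\mathcal C$ and put $g_i=c_1h^sb_{z_i}$. The supports are disjoint and $s$ is an integer, so all $f_\omega$ lie in $\mathscr F_\delta$ if $c_1$ is small. Take $h=C\varepsilon^{1/s}$ with $C$ large enough that $\sum_i\|g_i\|^2\ge16\varepsilon^2$. Lemma C.1(ii) gives

$$T^*\ge c\rho_0^{-1}\sigma^2h^{-2s-m}.$$

This is the noise term in Theorem 5.4.

If $\omega_i=0$, the drift vanishes on $\pi^{-1}B(z_i,2h)$. After $\pi(X)$ hits $\overline B(z_i,h)$, it therefore stays in $B(z_i,2h)$ for time $h^2/\sigma^2$ with probability at least $c$. Computing the expected occupation time by stationarity gives

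$$c\,\frac{h^2}{\sigma^2}\,\mathbb P_\omega(\text{hit by time }T)\le C\Big(T+\frac{h^2}{\sigma^2}\Big)\rho_0h^m. \tag{F.3}$$

For small $h$, the hitting probability is at most $1/2$ whenever $T\le c\rho_0^{-1}\sigma^{-2}h^{2-m}$. For $m\ge3$, Lemma C.1(i) now yields

$$T^*\ge c\rho_0^{-1}\sigma^{-2}\Phi_m(\varepsilon). \tag{F.4}$$

**One perturbation, for $m\le2$.** Let $z$ be the center of $\mathcal C$ and put $g=c_1h^{s-m/2}b_z$. Then $f_0+g\in\mathscr F_\delta$ and $\|g\|^2\ge ch^{2s}$. For small $h$, define $u=u_0\circ\pi$, where

$$u_0(y)=\min\Big\{1,\ \frac{\log_+(|y-z|/(2h))}{\log(1/(16h))}\Big\}.$$

Since $u=1$ outside $\pi^{-1}(\mathcal C)$, we have $\|u\|_\mu^2\ge3/4$.

Let $P_t^0$ be the semigroup with drift $f_0$, killed on $\pi^{-1}\overline B(z,h)$. It preserves positivity and is self-adjoint on $L^2(\mu)$. Jensen's inequality for the spectral measure of $u$ bounds the survival probability from below:

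$$\langle1,P_T^01\rangle_\mu\ge\langle u,P_T^0u\rangle_\mu\ge\|u\|_\mu^2\exp\Big(-\frac{\sigma^2T\|\nabla u\|_\mu^2}{2\|u\|_\mu^2}\Big).$$

By Lemma C.1(i), the risk is at least

$$ch^{2s}\exp\Big(-C\rho_0\sigma^2T\int|\nabla u_0|^2\Big).$$

For $m=1$, fix $h$. For $m=2$, we have $\int|\nabla u_0|^2=2\pi/\log(1/(16h))$, and we take $h^{2s}=\varepsilon$. In both cases, risk at most $\varepsilon^2$ forces (F.4) for small $\varepsilon$.

The maximum of the noise and exploration bounds is at least half their sum. This proves the lower bounds on $T^*$ in both theorems.

**Error on a fresh trajectory.** Let $\mathscr D=\operatorname{div}$, and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Take

$$f_0=-c_0\delta\sin(4\pi x_1)\,\mathbf e_1,\qquad g=\psi(x_1)\,\mathbf e_2 .$$

Here $\psi$ is smooth and small, vanishes on $U=\{|x_1|<1/8\}$, and equals a positive constant on $K'=\{|x_1-1/2|\le1/16\}$. Both $f_0$ and $f_0+g$ lie in $\mathscr F_\delta$. They share the invariant measure

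$$\mu\propto\exp\Big(\frac{c_0\delta\cos4\pi x_1}{2\pi\sigma^2}\Big)dx .$$

For $\delta/\sigma^2$ large, the strips $K=\{|x_1|\le1/16\}$ and $K'$ each have mass at least $1/3$. In particular, $\|g\|_\mu^2\ge c$.

Rescaling time by $\delta$ turns $f_0$ into a fixed field with trap $U$, at noise level $\sigma/\sqrt\delta$. By Lemma C.2, a stationary trajectory stays in $U$ up to time $e^{c\delta/\sigma^2}$ with probability at least $1/4$. Lemma C.1(i), applied with the norm $\|\cdot\|_\mu$, finishes the proof. ∎

## G Proof of Theorem 5.5

The transition operator on the torus is $P=UK$. Here $Uu=u\circ(\mathrm{id}+f)$ is an isometry of every $L^q$, and $K$ is the Fourier multiplier $e^{-2\pi^2\sigma^2|k|^2}$. Write $\theta(R)=e^{-4\pi^2\sigma^2R^2}$.

**Smoothing.** If $\|u\|_{L^1}\le1$, then $\|Ku\|^2\le C\sigma^{-d}$. For $R\ge1$, splitting the Fourier series also gives

$$\|Ku\|^2\le\theta(R)\|u\|^2+(1-\theta(R))(3R)^d .$$

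The operators $K$, $U$ and $U^*$ contract $L^1$ and $L^2$. Use this inequality with dyadic $R$, decreasing from about $1/\sigma$ to $1$. At each scale, $C(\sigma R)^{-2}$ applications of $P$ reduce the squared norm from $CR^d$ to $2(3R)^d$. The same holds for $P^*$. These numbers of steps sum to at most $C\sigma^{-2}$. By duality, $\|P^n\|_{L^1\to L^\infty}\le C$ for $n\ge C\sigma^{-2}$.

**Variance.** For $u$ of mean zero, let $v=\sum_{n\ge0}P^nu$, and put

$$\mathcal E(v)=\|v\|^2-\|Pv\|^2=\sum_k(1-\theta(|k|))|v_k|^2 .$$

Then $\langle u,v\rangle=\|v\|^2-\langle Pv,v\rangle\ge\mathcal E(v)/2$. Cauchy–Schwarz gives

$$\mathcal E(v)\le4\sum_{k\ne0}\frac{|u_k|^2}{1-\theta(|k|)}\le C\big(\|u\|^2+\sigma^{-2}\|u\|_{H^{-1}}^2\big).$$

In stationarity, $\sum_{t<L}u(X_t)$ equals $v(X_0)-v(X_L)$ plus a martingale of variance $L\mathcal E(v)$. Also $\|v\|^2\le C\sigma^{-2}\mathcal E(v)$. The sum therefore has second moment at most $CL\mathcal E(v)$ for $L\ge\sigma^{-2}$.

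**Upper bound.** Run (4.1) with $\mathscr D=0$ and $A=1$, using sums in place of integrals and $X_{t+1}-X_t$ in place of $dX_t$. Discard $\lceil C\sigma^{-2}\rceil$ samples before each update. By the two estimates above, Appendix B applies with $C(\sigma^{-2}G_j+N_j)$ in place of $\sigma^{-2}G_j$. The additional time is at most $C\sum_{j\le J}N_j\le C\varepsilon^{-d/s}$.

**Lower bound.** Let $\mathsf R_\vartheta$ be the rotation by angle $\vartheta$ in the first two coordinates. Let $\psi:\mathbb R^d\to[0,1]$ be smooth, radial, nonzero and supported in the open unit ball. For $0<a\le1$, put

$$g_z(x)=h\big(\mathsf R_{a\psi(y)}y-y\big),\qquad y=(x-z)/h .$$

The map $\mathrm{id}+g_z$ rotates each sphere around $z$, so it preserves volume. The same holds for sums of such fields with disjoint supports. Moreover,

$$\|g_z\|^2\asymp a^2h^{2+d},\qquad\|g_z\|_{H^s}^2\le Ca^2h^{2+d-2s}.$$

Repeat Appendix F.2 with $f_0=0$, $m=d$ and a uniform initial state. Lemma C.1 is unchanged, since the Gaussian transitions give the same Kullback–Leibler divergence.

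For many perturbations, take $a=c_1h^{s-1}$. Case (ii) of the lemma gives $T^*\ge c\sigma^2\varepsilon^{-2-d/s}$. A union bound shows that the hitting probability is at most $C(T+1)h^d$, which gives $T^*\ge c\varepsilon^{-d/s}$. After a hit, the chain stays in $B(z_i,2h)$ for $\lfloor h^2/\sigma^2\rfloor+1$ consecutive times with probability at least $c$. So (F.3) holds and gives the exploration term for $d\ge3$.

For $d=2$, use one perturbation with $a=c_1h^{s-2}$. The killed transition operator is a compression of $K$, so it is self-adjoint and positive semidefinite. For the cutoff $u$ of Appendix F.2, we have $\langle u,Ku\rangle\ge\|u\|^2-\frac{\sigma^2}2\|\nabla u\|^2$. For small $h$, Jensen's inequality bounds the survival probability from below by

$$\|u\|^2\Big(1-\frac{\sigma^2\|\nabla u\|^2}{2\|u\|^2}\Big)^T\ge c\exp\Big(-\frac{C\sigma^2T}{\log(1/h)}\Big).$$

Taking $h^{2s}=\varepsilon$ gives $T^*\ge c\sigma^{-2}\log^2(1/\varepsilon)$. ∎
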